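# Second-moment correction for high-dimensional Cox regression with covariate measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the coefficient of the Cox model can be recovered from error-prone covariates when the measurement error is known only to have conditional mean zero and a given covariance matrix. The error may be skewed or heavy-tailed, and its distribution may depend on the true covariates. The coefficient is determined by the covariance matrix of the covariates and their mean over the risk set, as is that of every linear transformation model with a self-decomposable error. For the Cox model we construct a corrected estimating function whose population version is strongly monotone on the whole parameter space. It yields a polynomial-time sparse estimator with the convergence rate of the error-free Lasso, and confidence intervals of root-$n$ length. These rates require censoring that is independent of the covariates and a long follow-up. We prove that neither requirement can be dropped.

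**Keywords** Bias correction · Cox model · Error-in-variable · High dimensions · Identification · Transformation model

## 1 Introduction

Laboratory assays, dietary questionnaires and genomic platforms record covariates with error, and the spread and shape of the error often change with the quantity being measured. An investigator may be able to argue that a measurement is unbiased and to estimate its error variance, but rarely knows the error distribution. For linear regression, two moments are enough (Carroll et al. 2006). This remains so in high dimensions (Rosenbaum and Tsybakov 2010; Loh and Wainwright 2012; Datta and Zou 2017; Belloni et al. 2017).

The additive hazards model shares this property because its estimating function is quadratic in the covariates (Kulich and Lin 2000). Wang et al. (2022) used this fact to develop estimation and inference for the sparse additive hazards model, with a correction that involves only the error covariance matrix. They left the Cox model open, noting that its partial likelihood score has no exact correction.

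For the Cox model with few covariates, the methods based on two moments are approximations. They include regression calibration and its refinements (Prentice 1982; Xie et al. 2001; Sondhi 2026). Consistent methods ask for more. The corrected score uses the moment generating function of the error (Nakamura 1992; Kong and Gu 1999; Augustin 2004), and the conditional score uses normality (Tsiatis and Davidian 2001). Huang and Wang (2000) left the error distribution unspecified, but needed replicates whose errors are independent of the covariates and have exponential moments. Sinha and Ma (2014) treated transformation models with repeated measurements. In high dimensions, the theory of Huang et al. (2013), Fang et al. (2017) and Yu et al. (2021) concerns accurate covariates, while Jiang et al. (2023) studied Poisson regression with normal errors. To our knowledge, it was not known whether two moments identify the Cox coefficient, even for one covariate.

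We prove that they do, and that the same holds for the proportional odds and other transformation models. For the Cox model we then obtain the rate $(s_0\log p/n)^{1/2}$ for an $s_0$-sparse coefficient in dimension $p$, together with asymptotically normal estimators of its components. We also show that identification can fail under covariate-dependent censoring, and that no polynomial rate is possible if the cumulative hazard at the end of the study is $o(\log n)$.

Our method uses the same two inputs as sliced inverse regression (Li 1991), which Carroll and Li (1992) applied to mismeasured covariates. That method needs a linearity condition on the covariate distribution and recovers only a direction. We need no such condition and also recover the scale. Our algorithm alternates between a transformation of time and a linear fit, in the spirit of Breiman and Friedman (1985).

Section 2 treats identification and estimation, and Sect. 3 treats inference. Section 4 contains the impossibility results and Sect. 5 some remarks. All proofs are in the Appendix.

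## 2 Proportional Hazards Regression

Let $T$ be the failure time and $Z$ a $p$-vector of covariates with covariance matrix $\Sigma$. The Cox model states that
$$
P(T>t\mid Z)=\exp\{-\Lambda_0(t)e^{\beta_0^\top Z}\},\tag{2.1}
$$
where $\Lambda_0$ is an unknown continuous, strictly increasing map of $[0,\infty)$ onto itself. With censoring time $C$, put $X=\min(T,C)$, $\Delta=I(T\le C)$, $Y(t)=I(X\ge t)$ and $N(t)=\Delta I(X\le t)$. We observe $n$ independent copies of $(X,\Delta,W)$, where $W$ is conditionally independent of $T$ given $Z$ and
$$
W=Z+U,\qquad E(U\mid Z)=0,\qquad \operatorname{Cov}(U)=V.\tag{2.2}
$$
Only the marginal covariance matrix $V$ is known. The conditional law of $U$, including its variance, may depend on $Z$. Until Sect. 4, $C$ is independent of $(T,Z,W)$.

### 2.1 Identification

Let $\Lambda(t)=-\log P(T>t)$ be the marginal cumulative hazard, so that $\xi=\Lambda(T)$ is standard exponential. Define
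$$
m(x)=E(Z\mid \xi\ge x),\qquad \mu(x)=E(Z\mid\xi=x)=m(x)-m'(x).
$$
By (2.2),
$$
\Sigma=\operatorname{Cov}(W)-V,\qquad m\{\Lambda(t)\}=E(W\mid X\ge t)
$$
whenever $P(C\ge t)>0$. The observed distribution therefore determines $\Sigma$, and it determines $m$ over the range of follow-up.

Model (2.1) is a special case of the linear transformation model
$$
H(T)=-\beta_0^\top Z+\varepsilon.\tag{2.3}
$$
Here $H$ is an unknown increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$, and $\varepsilon$ has a known law and is independent of $Z$. This law is *self-decomposable* if, for every $t>0$, the variable $(1+t)\varepsilon$ is distributed as $\varepsilon+\zeta_t$ for some $\zeta_t$ independent of $\varepsilon$. The extreme value law of the Cox model, the logistic law of the proportional odds model and the normal law are all self-decomposable (Steutel and van Harn 2004).

**Theorem 1** *In model (2.3), let $\varepsilon$ be self-decomposable, with finite variance and a positive density on $\mathbb R$. Let $Z$ have any distribution with a finite nonsingular covariance matrix. Then $\beta_0$ is determined by $\Sigma$ and $m$. In the Cox model, it is determined by $\Sigma$ and the restriction of $m$ to any nonempty open interval.*

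Thus (2.2) identifies the Cox coefficient as soon as $P(C>0)>0$.

### 2.2 Corrected estimating function

Write $\Lambda_0=G_0\circ\Lambda$. For an increasing function $G$, define
$$
\nabla_yG(x)=\frac{G(x+y)-G(x)}{y},\qquad 
\mathcal TG(x)=\int_0^\infty\log\{\nabla_yG(x)\}\,e^{-y}\,dy .
$$
Given $Z$ and $\xi\ge x$, the variable $G_0(\xi)-G_0(x)$ is exponential with rate $e^{\beta_0^\top Z}$, so the mean of its logarithm is linear in $Z$. Given only $\xi\ge x$, the variable $\xi-x$ is standard exponential. These facts give
$$
\mathcal TG_0=-\beta_0^\top m,\qquad \Sigma\beta_0+\operatorname{Cov}\{\mu(\xi),\log G_0(\xi)\}=0.\tag{2.4}
$$
We solve the first equation for $G_0$ and substitute the solution into the second.

Let $\mathcal F$ be the space of bounded Lipschitz functions on $[0,\infty)$. For $f\in\mathcal F$, put $f^\circ=f-f'$ and $[f]=\operatorname{ess\,sup}|f^\circ|$, and let $\mathcal F_K=\{f\in\mathcal F:[f]\le K\}$. Let $\mathcal G_K$ consist of the functions $G$ with $G(0)=0$ whose difference quotients all lie in $[e^{-K},e^K]$.

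Lemma 2 in the Appendix shows that each $f\in\mathcal F_K$ has a unique $G_f\in\mathcal G_K$ with $\mathcal TG_f=-f$. Its proof approximates $G_f$ by a backward recursion of scalar monotone equations, whose number is polynomial in the reciprocal of the desired error. Define
$$
\Phi(a,f)=\operatorname{Cov}\{a^\circ(\xi),\log G_f(\xi)\},\qquad 
\Psi(\beta)=\Sigma\beta+\Phi(m,\beta^\top m),
$$
where $\Phi$ acts componentwise on a vector first argument. The covariance is an integral against the known standard exponential law.

We write $|\cdot|_r$ for the $\ell_r$-norm, $|\cdot|_{\max}$ for the largest absolute entry of a matrix, and $|v|_\Sigma^2=v^\top\Sigma v$.

**C1** $|Z|_\infty\le L$, $|\beta_0|_1\le a_0$, and the smallest eigenvalue of $\Sigma$ is at least $\zeta_0>0$.

**Theorem 2** *Assume (2.1) and C1, and let $\rho=1-e^{-2La_0}$. Then $\Psi(\beta_0)=0$ and, for all $v,b,b'\in\mathbb R^p$,*
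$$
\big|v^\top\{\Psi(b)-\Psi(b')-\Sigma(b-b')\}\big|\le\rho\,|v|_\Sigma\,|b-b'|_\Sigma.
$$
*In particular, $(b-b')^\top\{\Psi(b)-\Psi(b')\}\ge(1-\rho)|b-b'|_\Sigma^2$, and $\beta_0$ is the only zero of $\Psi$.*

### 2.3 Regularized estimator

Let $\widehat\Lambda$ be the Nelson–Aalen estimator computed without covariates, and let $\overline W(t)$ be the average of $W_i$ over the subjects at risk at time $t$. Choose $\gamma\in(1/2,1)$ and an integer $D\ge2$, and set
$$
x_i=-\gamma^{-1}\log(1-i/D),\qquad \widehat t_i=\inf\{t\ge 0:\widehat\Lambda(t)\ge x_i\},\qquad 0\le i<D.
$$
Let $\widehat m$ interpolate the points $(x_i,\overline W(\widehat t_i))$ linearly and remain constant after $x_{D-1}$. If some $\widehat t_i$ is infinite, put $\widehat m=0$. Let $\widehat\Sigma$ be the sample covariance matrix of $W$ minus $V$. The corrected estimating function is
$$
\widehat\Psi(\beta)=\widehat\Sigma\beta+\Phi(\widehat m,\beta^\top\widehat m).
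$$

Following Datta and Zou (2017), let $\widehat\Sigma_+$ be a positive semidefinite matrix nearest to $\widehat\Sigma$ in $|\cdot|_{\max}$. Starting from $b_0=0$, solve the convex problems
$$
b_{l+1}\in\arg\min_{|b|_1\le a_0}\Big\{\tfrac12(b-b_l)^\top\widehat\Sigma_+(b-b_l)+b^\top\widehat\Psi(b_l)+\lambda|b|_1\Big\}.\tag{2.5}
$$
The estimator is $\widehat\beta=b_l$ for any $l\ge1+e^{2La_0}\log n$.

Let $s_0\ge1$ bound the number of nonzero components of $\beta_0$, and put $\eta_n=\{\log(2p)/n\}^{1/2}$. The distribution of the data, $p$, $s_0$, $D$ and the end of study $\tau\le\infty$ may depend on $n$. The constants in the conditions do not.

**C2** Either (i) $E\{\exp(U_j^2/c_0)\mid Z\}\le2$ for all $j$, or (ii) $p\le c_0$ and $E(|U_j|^{q_0}\mid Z)\le c_0$ for all $j$ and some $q_0>4$.

**C3** $C=\min(\widetilde C,\tau)$, where $\widetilde C\le\infty$ is independent of $(T,Z,W)$. The variable $\Lambda(\widetilde C)$ has a hazard function bounded by $c_0$, and $P(\widetilde C>t)\ge P(T>t)^\nu/c_0$ for all $t$ and some $\nu\in[0,1)$.

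**C4** The constants $\gamma$ and $\theta$ satisfy $(1+\nu)/2<\gamma<\theta<1$. Moreover, $D\eta_n\to0$ and $\Lambda(\tau)\ge\gamma^{-1}\log D+2$.

Condition C2(ii) admits errors without a moment generating function. Condition C3 allows heavy early censoring, but requires $\widetilde C$ to have a longer tail than $T$.

**Theorem 3** *Assume (2.1), (2.2) and C1–C4, and put $\epsilon_n=\eta_n+D^{-\theta/\gamma}$. For each $\alpha>0$ there is a constant $c_\alpha$ such that, if $\lambda\ge c_\alpha\epsilon_n$, then for all large $n$, with probability at least $1-\alpha$,*
$$
|\widehat\beta-\beta_0|_r\le c\,s_0^{1/r}\lambda,\qquad r=1,2.
$$
*The constant $c$ depends only on the constants in C1.*

Suppose that $\log p=o(n)$ and $P(T>\tau)\le n^{-a}$ for some $a>1/2$. We may then take $\theta>1/(2a)$ and $D\asymp\eta_n^{-\gamma/\theta}$. The resulting rate is $s_0^{1/r}\eta_n$, which is that of the Lasso with accurate covariates (Huang et al. 2013). With a shorter follow-up, the bound for $\lambda$ acquires a term of order $P(T>\tau)^\theta$.

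## 3 Confidence Interval and Hypothesis Test

We remove the regularization bias from the $k$-th component by projecting the estimating function, as in Zhang and Zhang (2014), Neykov et al. (2018) and Wang et al. (2022).

Let $J$ be the Jacobian of $\Psi$ at $\beta_0$. It exists by Lemma 4 and is invertible by Theorem 2. Put $\varphi=J^{-\top}e_k$, where $e_k$ is the $k$-th coordinate vector, and let $s_k$ be the number of nonzero components of $\varphi$. Let $\widehat J$ have $j$-th column $n^{1/4}\{\widehat\Psi(\widehat\beta+n^{-1/4}e_j)-\widehat\Psi(\widehat\beta)\}$, and define
$$
\widehat\varphi\in\arg\min\{|v|_1:|\widehat J^\top v-e_k|_\infty\le\lambda'\},\qquad 
\widetilde\beta_k=\widehat\beta_k-\widehat\varphi^\top\widehat\Psi(\widehat\beta).
$$
If the linear program is infeasible, put $\widehat\varphi=0$.

**C5** $\log(2p)=n^{o(1)}$, $|\varphi|_1\le c_0$, and $\max(s_0,s_k)=O(n^{a_1})$ for some $a_1<1/4$. Also $D=\lfloor n^\omega\rfloor$ with $\gamma/(2\theta)<\omega<1/2$.

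For fixed $p$, the first sentence of C5 holds automatically. Conditions C4 and C5 can again be met when $P(T>\tau)\le n^{-a}$ for some $a>1/2$.

**Theorem 4** *Assume (2.1), (2.2) and C1–C5. Take $\lambda=\eta_n\log n$ and $\lambda'=n^{-1/4}\log^2(np)$. There are constants $\sigma_n$, bounded away from zero and infinity, such that*
$$
\sqrt n(\widetilde\beta_k-\beta_{0k})/\sigma_n\xrightarrow{\mathcal D}N(0,1).
$$

The grouping device of Ibragimov and Müller (2010) avoids estimating $\sigma_n$. Divide the sample into a fixed number $B\ge2$ of equal groups and compute $\widetilde\beta_k$ in each. Let $\overline\beta_k$ and $\widehat s$ be the mean and standard deviation of the $B$ estimates. These estimates are independent and identically distributed, so Theorem 4 shows that $\sqrt B(\overline\beta_k-\beta_{0k})/\widehat s$ converges to Student's law with $B-1$ degrees of freedom. Hence
$$
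\overline\beta_k\pm t_{B-1,1-\alpha/2}\,\widehat s/\sqrt B
$$
has limiting coverage $1-\alpha$ and length $O_P(n^{-1/2})$. Rejecting a hypothesized value outside this interval gives a test of asymptotic size $\alpha$.

## 4 Censoring and Length of Follow-up

In the additive hazards model, the second-moment correction works with covariate-dependent censoring and a fixed study duration. For the Cox model, no method can do the same under (2.2).

Let $\mathcal P$ be the class of Cox models with $p=1$, $\Lambda_0(t)=t$, $\beta_0\in[1,2]$, $|Z|\le1$, $\operatorname{Var}(Z)=1/3$ and $|W|\le2$, in which $W$ is conditionally independent of $(T,C)$ given $Z$, $E(U\mid Z)=0$ and $E(U^2\mid Z)=2$.

**Theorem 5**

*(i) There are two models in $\mathcal P$ with different coefficients and the same law of $(X,\Delta,W)$. In both, $C$ is exponential given $Z$ and conditionally independent of $T$ given $Z$.*

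*(ii) Let $C=\tau_n$ be nonrandom with $\tau_n=o(\log n)$. For every $a>0$ and every sequence of estimators $\check\beta_n$,*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P(|\check\beta_n-\beta_0|\ge n^{-a})\ge1/2.
$$

In $\mathcal P$ we have $\Lambda(\tau_n)\asymp\tau_n$. Theorems 3 and 5 therefore determine the order of the follow-up needed for root-$n$ estimation. A terminal cumulative hazard of $a\log n$ with $a>1/2$ suffices, whereas $o(\log n)$ rules out every polynomial rate.

## 5 Discussion

The matrix $V$ enters the procedure only through $\widehat\Sigma$. Suppose instead that two unbiased measurements are available, with errors that satisfy C2 and are uncorrelated with each other. Their symmetrized sample cross-covariance can replace $\widehat\Sigma$, and the proofs are unchanged. Nothing about the error then has to be known numerically.

The rate results are meant for studies in which few subjects would survive to the closing date. They assume bounded covariates, although Theorem 1 does not. The sparsity allowed in C5 is roughly $n^{1/4}$, which is less than the order $\sqrt n/\log p$ available for additive hazards, and we do not know whether this gap is real. We make no efficiency claim and have not studied finite-sample behaviour. Estimation in the other models covered by Theorem 1 remains open.

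## Appendix: Proofs

Throughout, $c$ is a positive constant that may change from line to line. In Lemmas 1–4 it depends only on $K$ and $\theta\in(0,1)$. Define
$$
\|f\|_\theta=\sup_{x\ge0}e^{-\theta x}|f(x)|,\qquad \|f\|_*=\|f\|_\theta+\int_0^1\frac{|f(x)-f(0)|}{x}\,dx .
$$
For $f\in\mathcal F$ we have $f(x)=Ef^\circ(x+\xi)$, so $\|f\|_\theta\le[f]$. Splitting the expectations at $\xi=1$ shows that, for $a,b>0$,
$$
E\min(a,be^{\theta\xi}/\xi)\le cb\log(2+a/b),\qquad E\{\min(a,be^{\theta\xi}/\xi)^2\}\le cab.\tag{A.1}
$$

**Proof of Theorem 1** The proof differentiates the standard fact that convolution cannot increase a transport cost, using Kantorovich potentials (Villani 2003).

Consider two models, $j=1,2$, with coefficients $\beta_j$ and the same $\Sigma$ and $m$, hence the same $\mu$. In model $j$, the variable $A_j=-\beta_j^\top Z+\varepsilon$ has a positive density. Thus $A_j=Q_j(\xi)$ for an increasing homeomorphism $Q_j:(0,\infty)\to\mathbb R$, and
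$$
E(\varepsilon\mid\xi)=Q_j(\xi)+\beta_j^\top\mu(\xi),\qquad \Sigma\beta_j=-\operatorname{Cov}\{\mu(\xi),Q_j(\xi)\}.\tag{A.2}
$$
Put $h=Q_1-Q_2$, $\delta=\beta_2-\beta_1$ and $S=Q_2\circ Q_1^{-1}$.

Let $\ell$ be the convex function with $\ell(0)=0$ and derivative $\psi(y)=\max\{-M,\min(y,M)\}$. Define
$$
\chi_1(y)=\int_0^y\psi\{u-S(u)\}\,du,\qquad \chi_2(z)=\min_y\{\ell(y-z)-\chi_1(y)\}.
$$
The derivative in $y$ of the last expression in braces is $\psi(y-z)-\psi\{y-S(y)\}$, so the minimum is attained at $y=S^{-1}(z)$. This minimizer is continuous in $z$, which gives $\chi_2'(z)=-\psi\{S^{-1}(z)-z\}$. We have $\chi_1(y)+\chi_2(z)\le\ell(y-z)$, with equality when $z=S(y)$.

By self-decomposability, $A_j+t\varepsilon$ is distributed as $Q_j(\xi)+\zeta_t$, with $\zeta_t$ independent of $\xi$. Using the same pair $(\xi,\zeta_t)$ for both models,
$$
E\chi_1(A_1+t\varepsilon)+E\chi_2(A_2+t\varepsilon)\le E\ell\{h(\xi)\}=E\chi_1(A_1)+E\chi_2(A_2).
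$$
The functions $\chi_j$ are Lipschitz, so we may take the right derivative at $t=0$ under the expectations. With (A.2), and suppressing the argument $\xi$, this gives $E\{\psi(h)(h-\delta^\top\mu)\}\le0$. Letting $M\to\infty$ yields $Eh^2\le E(h\,\delta^\top\mu)$.

By (A.2), $Eh=E\delta^\top\mu$. Hence $\operatorname{Var}(h)\le\operatorname{Cov}(h,\delta^\top\mu)$, and the Cauchy–Schwarz inequality gives $\operatorname{Cov}(h,\delta^\top\mu)\le\operatorname{Var}(\delta^\top\mu)$. Therefore
$$
\operatorname{Var}(\delta^\top Z)=\delta^\top\Sigma\delta=\operatorname{Cov}(h,\delta^\top\mu)\le\operatorname{Var}\{E(\delta^\top Z\mid\xi)\}.
$$
It follows that $\operatorname{Var}(\delta^\top Z\mid\xi)=0$ almost surely. Since $\varepsilon$ has a positive density, the conditional law of $Z$ given $\xi$ is equivalent to its marginal law. So $\delta^\top Z$ is constant, and $\delta=0$.

In the Cox model, put $R=e^{\beta_0^\top Z}$. The functions $E(e^{-uR})$ and $E(Ze^{-uR})$ are real analytic for $u>0$, and the first has a negative derivative. Thus $G_0$ and $m$ are real analytic on $(0,\infty)$, and $m$ is determined by its values on any open interval. □

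The next lemma controls $G_f$ without using derivatives of $f$. Its proof adapts the link between the excess wealth order and the convex order (Shaked and Shanthikumar 2007).

**Lemma 1** *For $G_1,G_2\in\mathcal G_K$, $\ \|G_1-G_2\|_\theta\le c\|\mathcal TG_1-\mathcal TG_2\|_\theta$.*

*Proof* For a function $v$, write $r_v(x)=E\{v(x+\xi)-v(x)\}$. Then $(v+r_v)'=r_v$. For $v=G_1-G_2$ this gives $v(x)=r_v(0)-r_v(x)+\int_0^xr_v$, so it suffices to bound $\|r_v\|_\theta$. By symmetry, we need only bound $a=\sup_xe^{-\theta x}r_v(x)$ when $a>0$. Since $r_v$ is bounded and continuous, the supremum is attained at some $x$.

Put $G_3(z)=G_2(z)+a(1-\theta)\theta^{-1}e^{\theta z}$ and $u=G_1-G_3$. Then $r_u(z)=r_v(z)-ae^{\theta z}\le0$, with equality at $z=x$. Hence
$$
F(y):=\int_y^\infty\{u(x+z)-u(x)\}e^{-z}dz=e^{-y}\int_x^{x+y}r_u\le0 .
$$
The function $w(y)=1/\{G_1(x+y)-G_1(x)\}$ is decreasing. Concavity of the logarithm and integration by parts give
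$$
\mathcal TG_3(x)-\mathcal TG_1(x)\le\int_0^\infty F'w=-\int_0^\infty Fw'\le0.
$$
The boundary terms vanish because $w(y)\le e^K/y$, $F(y)=o(y)$ at zero and $F(\infty)=0$. Consequently,
$$
\mathcal TG_1(x)-\mathcal TG_2(x)\ge\mathcal TG_3(x)-\mathcal TG_2(x)\ge\log\{1+(1-\theta)e^{-K}ae^{\theta x}\}.
$$
As $ae^{\theta x}=r_v(x)\le e^K$, the right side is at least $(1-\theta)e^{-K}ae^{\theta x}/2$. This bounds $a$ as required. □

**Lemma 2** *For $f\in\mathcal F_K$ there is a unique $G_f\in\mathcal G_K$ with $\mathcal TG_f=-f$. For $f,\tilde f\in\mathcal F_K$, the Lipschitz constant of $G_f-G_{\tilde f}$ is at most $e^K[f-\tilde f]$.*

*Proof* Take knots $z_i=i\kappa$ for $0\le i\le I$, where $0<\kappa\le1$, and put $z_{I+1}=\infty$. Let $G$ be continuous with $G(0)=0$ and slope $g_i>0$ on the cell $(z_i,z_{i+1})$. Then $\mathcal TG$ is locally absolutely continuous. Differentiating in $x$ to obtain $(\mathcal TG)'$, and integrating by parts in $y$ in the definition of $\mathcal TG$, we find that, away from the knots,
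$$
(\mathcal TG)^\circ(x)=\log G'(x)+\int_0^\infty\Big\{\frac{G'(x)}{\nabla_yG(x)}-1\Big\}\frac{e^{-y}}y\,dy .
$$
For two such functions, this formula gives the comparison
$$
\frac{g_i}{\tilde g_i}=\max_{j\ge i}\frac{g_j}{\tilde g_j}\quad\Longrightarrow\quad(\mathcal TG)^\circ-(\mathcal T\widetilde G)^\circ\ge\log\frac{g_i}{\tilde g_i}\ \text{ on cell } i.\tag{A.3}
$$
Also, $\mathcal TG+f$ vanishes at $z_i,\dots,z_I$ exactly when $(\mathcal TG+f)^\circ e^{-x}$ integrates to zero over each of the cells $i,\dots,I$.

Set $g_I=e^{-f(z_I)}$ and work backwards. Suppose the slopes after cell $i$ lie in $[e^{-K},e^K]$. Comparing with the identity function in (A.3) shows that, on cell $i$, $(\mathcal TG)^\circ\ge K$ if $g_i=e^K$ and $(\mathcal TG)^\circ\le-K$ if $g_i=e^{-K}$. Since $\mathcal TG(z_i)$ is continuous and increasing in $g_i$, some $g_i\in[e^{-K},e^K]$ solves $\mathcal TG(z_i)=-f(z_i)$.

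For the resulting $G\in\mathcal G_K$ we have $|\nabla_yG(x)-\nabla_yG(x')|\le e^K\min(1,|x-x'|/y)$. Hence
$$
\|\mathcal TG+f\|_\theta\le c\{\kappa\log(e/\kappa)+e^{-\theta z_I}\}.
$$
By Lemma 1, these functions converge in $\|\cdot\|_\theta$ as $\kappa\to0$ and $z_I\to\infty$. The limit lies in $\mathcal G_K$ and solves the equation by dominated convergence. Lemma 1 also gives uniqueness.

For the last claim, construct the approximations for $f$ and $\tilde f$ on the same knots. Averaging (A.3) over a cell where $g_i/\tilde g_i$ is largest gives $\max_i\log(g_i/\tilde g_i)\le[f-\tilde f]$. Exchange the two functions and pass to the limit. □

The function $G_f$ need not arise from any Cox model, so the proof of Theorem 1 does not apply to it. We use instead a level set argument, suggested by the relation between order preserving and nonexpansive maps (Crandall and Tartar 1980).

**Lemma 3** *For $f_1,f_2\in\mathcal F$,*
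$$
\operatorname{Var}\{\log G_{f_1}(\xi)-\log G_{f_2}(\xi)\}\le\operatorname{Var}\{(f_2-f_1)^\circ(\xi)\}.
$$

*Proof* Write $G_j=G_{f_j}$, $h=\log(G_1/G_2)$ and $d=(f_2-f_1)^\circ$. Define the bounded function
$$
\ell(x,y)=\log\frac{G_1(y)-G_1(x)}{G_2(y)-G_2(x)}\quad(x<y),\qquad \ell(x,y)=0\quad(y\le x\le\infty).
$$
The equations $\mathcal TG_j=-f_j$ imply $E\{d(\xi)I(\xi>x)\}=E\ell(x,\xi)$. Taking $x=0$ gives $Ed=Eh$. We claim that
$$
E\{(d-h)I(h>a)\}\ge0\quad\text{for every }a.\tag{A.4}
$$
Replacing $G_2$ by $e^aG_2$ subtracts $a$ from both $d$ and $h$, so we may take $a=0$.

The set $\{h>0\}$ is a countable union of disjoint open intervals $(a_i,b_i)$, and $G_1=G_2$ at their finite endpoints. Fix $y$. On the set $\{x<y:G_1(x)=G_2(x)\}$, which contains zero,
$$
\ell(x,y)=\log\Big\{1+\frac{G_1(y)-G_2(y)}{G_2(y)-G_2(x)}\Big\}.
$$
This is increasing in $x$ if $h(y)>0$, decreasing if $h(y)<0$, and zero if $h(y)=0$. Thus $s(y)=\sum_i\{\ell(a_i,y)-\ell(b_i,y)\}$ converges absolutely, with a bound independent of $y$, and $E\{dI(h>0)\}=Es(\xi)$.

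If $h(y)\le0$, every term of $s(y)$ is nonnegative. If $y\in(a_j,b_j)$, monotonicity gives
$$
s(y)=\ell(a_j,y)-\sum_{i:\,b_i\le a_j}\{\ell(b_i,y)-\ell(a_i,y)\}\ge\ell(0,y)=h(y).
$$
This proves (A.4). Integrating it over $a>\inf h$ and using $Ed=Eh$ gives $\operatorname{Var}(h)\le\operatorname{Cov}(h,d)$. The Cauchy–Schwarz inequality finishes the proof. □

**Proof of Theorem 2** Put $K=La_0$ and $R=e^{\beta_0^\top Z}\in[e^{-K},e^K]$. Differentiating $e^{-x}=E\exp\{-G_0(x)R\}$ gives $G_0'(x)=1/E(R\mid\xi\ge x)$, so $G_0\in\mathcal G_K$. By (2.4) and Lemma 2, $G_0=G_{\beta_0^\top m}$ and $\Psi(\beta_0)=0$.

By Lemma 3, the left side of the asserted inequality is at most the product of the standard deviations of $v^\top\mu(\xi)$ and $(b-b')^\top\mu(\xi)$. The conditional density of $\Lambda_0(T)$ given $Z$ is $Re^{-uR}\ge e^{-K}\exp(-ue^K)$, and this lower bound has total mass $e^{-2K}$. Hence $E\{v^\top Z-g(T)\}^2\ge e^{-2K}|v|_\Sigma^2$ for every function $g$. Taking $g(T)=v^\top\mu(\xi)$ shows that $\operatorname{Var}\{v^\top\mu(\xi)\}\le\rho|v|_\Sigma^2$. Apply this to $v$ and to $b-b'$. □

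**Lemma 4** *Let $a\in\mathcal F$ and $f,f+g\in\mathcal F_K$.*

*(a) $|\Phi(a,f)|\le c\|a\|_*$ and $|\Phi(a,f+g)-\Phi(a,f)|\le c\|a\|_*[g]$.*

*(b) If $a^\circ$ has Lipschitz constant $M$, then $|\Phi(a,f+g)-\Phi(a,f)|\le cM\|g\|_\theta$.*

*(c) There is a linear functional $\dot\Phi(a,f;\cdot)$ on $\mathcal F$ such that, for every $u\in\mathcal F$,*
$$
|\dot\Phi(a,f;u)|\le c[a]\|u\|_\theta\log(2+[u]/\|u\|_\theta),
$$
*and*
$$
|\Phi(a,f+g)-\Phi(a,f)-\dot\Phi(a,f;g)|\le c[a][g]\|g\|_\theta\log(2+1/\|g\|_\theta).
$$

*Proof* (a) Integration by parts gives
$$
\Phi(a,f)=\int_0^\infty\{a(x)-a(0)\}e^{-x}\frac{G_f'(x)}{G_f(x)}\,dx.
$$
By Lemma 2, the last ratio is at most $c/x$ and changes by at most $c[g]/x$ when $f$ is replaced by $f+g$.

(b) Put $v=G_{f+g}-G_f$ and $h=\log(G_{f+g}/G_f)$. Then $|h(x)|\le c|v(x)|/x$ and $Eh(\xi)=-g(0)$. Subtracting $a^\circ(0)$ from $a^\circ$ gives $|\operatorname{Cov}(a^\circ,h)|\le cME|v(\xi)|+M|g(0)|$. Now use Lemma 1.

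(c) For Lipschitz $w$ with $w(0)=0$, define $\mathcal Aw(x)=E\{\nabla_\xi w(x)/\nabla_\xi G_f(x)\}$. Applying Lemma 1 to $G_f+tw$ and $G_f$ and letting $t\to0$ gives
$$
\|w\|_\theta\le c\|\mathcal Aw\|_\theta.\tag{A.5}
$$
Lemmas 1 and 2 give $|\nabla_yv(x)|\le c\min\{[g],\|g\|_\theta e^{\theta(x+y)}/y\}$. By Taylor's formula for the logarithm and (A.1),
$$
|\mathcal Av(x)+g(x)|\le cE\{\nabla_\xi v(x)\}^2\le c[g]\|g\|_\theta e^{\theta x}.\tag{A.6}
$$

For $u\in\mathcal F$, apply (A.6) with $g=tu$ and $K+1$ in place of $K$. By (A.5), the quotients $(G_{f+tu}-G_f)/t$ converge in $\|\cdot\|_\theta$ as $t\to0$. Their Lipschitz constants are at most $c[u]$. The limit $\dot Gu$ obeys the same Lipschitz bound and solves $\mathcal A\dot Gu=-u$. By (A.5) and (A.6), $\dot G$ is linear and
$$
\|\dot Gu\|_\theta\le c\|u\|_\theta,\qquad \|v-\dot Gg\|_\theta\le c[g]\|g\|_\theta.
$$
Define $\dot\Phi(a,f;u)=\operatorname{Cov}(a^\circ,\dot Gu/G_f)$. Its bound follows from (A.1). So does the bound on the remainder, because
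$$
\Big|h(x)-\frac{\dot Gg(x)}{G_f(x)}\Big|\le c\{v(x)/x\}^2+c[g]\min(1,\|g\|_\theta e^{\theta x}/x).\qquad\square
$$

Let $\Pi$ denote linear interpolation at $x_0,\dots,x_{D-1}$ with constant extension, and from now on put $d=\widehat m-\Pi m$.

**Lemma 5** *Under C1–C4,*
$$
\max_j[\Pi m_j]\le3L,\qquad \max_j\|\Pi m_j-m_j\|_*\le cD^{-\theta/\gamma},
$$
$$
\max_j\|d_j\|_*=O_P(\eta_n),\qquad\max_j[d_j]=O_P(D\eta_n).
$$
*Consequently,*
$$
|\widehat\Sigma-\Sigma|_{\max}+\sup_{|b|_1\le a_0+1}|\widehat\Psi(b)-\Psi(b)|_\infty=O_P(\epsilon_n).\tag{A.7}
$$

*Proof* We have $\mu(x)=E(ZRe^{-uR})/E(Re^{-uR})$ at $u=G_0(x)$. Thus $|m_j|\le L$, $|m_j'|\le2L$ and $|\mu_j'|+|m_j''|\le c$. The knots satisfy $x_{i+1}-x_i\asymp e^{\gamma x_i}/D$ and $e^{\gamma x_{D-1}}=D$. Hence $|\Pi m_j-m_j|(x)\le c\min(1,e^{\gamma x}/D)^2$ everywhere, and this error is at most $cx/D$ on $[0,x_1]$. Since $\theta/\gamma<2$, the two deterministic bounds follow.

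The estimator is invariant under increasing changes of time, so assume $\Lambda(t)=t$. Put $\bar x=x_{D-1}+1$, let $\mathbb P_n$ be the empirical measure, and define
$$
\pi=EY,\quad\widehat\pi=\mathbb P_nY,\quad S(x)=\mathbb P_n[Y(x)\{W-m(x)\}],\quad M(x)=\widehat\Lambda(x)-x .
$$
On $[0,\bar x]$, C3 and C4 show that $\log\pi$ is Lipschitz and $\pi(x)\ge ce^{-(1+\nu)x}\ge cD^{-2}$.

Let $I_x$ be nested subintervals of an interval $I_0$. Symmetrization and the Hoeffding maximal inequality for partial sums give
$$
\begin{aligned}
E\max_j\sup_x\big|(\mathbb P_n-P)\{W_jI(X\in I_x)\}\big|
&\le\frac{c\eta_n}{\sqrt n}\Big\{E\max_j\sum_iW_{ij}^2I(X_i\in I_0)\Big\}^{1/2}\\
&\le c\eta_n\{P(X\in I_0)+\eta_n^2\}^{1/2}.
\end{aligned}
$$
For the second inequality, condition on the $X_i$ and use the exponential moment under C2(i), or sum over $j$ under C2(ii). The same bound holds with $1$ in place of $W_j$.

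While $\widehat\pi\ge\pi/2$, the process $M$ agrees with a martingale whose predictable variation is at most $2n^{-1}\int_0^x\pi^{-1}\le cxe^{(1+\nu)x}/n$. Apply the preceding display and Doob's inequality on the blocks $[l,l+1]$, and separately on the blocks $[2^{-l-1},2^{-l}]$. Summing the resulting geometric series gives
$$
\sup_{x\le\bar x}e^{-\gamma x}\Big\{\frac{|S(x)|_\infty+|\widehat\pi(x)-\pi(x)|}{\pi(x)}+|M(x)|\Big\}=O_P(\eta_n),\tag{A.8}
$$
$$
\sup_{1/(2D)\le x\le1}x^{-1/4}\{|S(x)-S(0)|_\infty+|\widehat\pi(x)-\pi(x)|+|M(x)|\}=O_P(\eta_n).\tag{A.9}
$$
Here the bound for $\widehat\pi$ is obtained first. Since $D\eta_n\to0$, it ensures that $\widehat\pi\ge\pi/2$ on $[0,\bar x]$ with probability tending to one.

By (A.8), with probability tending to one every $\widehat t_i$ is at most $\bar x$. On that event,
$$
|\widehat t_i-x_i+M(\widehat t_i)|\le\frac1{n\widehat\pi(\widehat t_i)},\qquad d(x_i)=\frac{S(\widehat t_i)}{\widehat\pi(\widehat t_i)}+m(\widehat t_i)-m(x_i).\tag{A.10}
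$$
So $|\widehat t_i-x_i|+|d(x_i)|_\infty=O_P(\eta_ne^{\gamma x_i})$ uniformly in $i$. In particular, $\widehat t_i/x_i\to1$ in probability uniformly for $i\ge1$. Then (A.9) gives $|d(x_i)-d(0)|_\infty=O_P(\eta_nx_i^{1/4})$ uniformly for $x_i\le1/2$. Interpolating between the knots proves both bounds on $d$.

Bernstein's inequality under C2(i), or Chebyshev's under C2(ii), gives $|\widehat\Sigma-\Sigma|_{\max}=O_P(\eta_n)$. With probability tending to one, all functions $b^\top\widehat m$ with $|b|_1\le a_0+1$ lie in one fixed $\mathcal F_K$. Write
$$
\Phi(\widehat m_j,b^\top\widehat m)-\Phi(m_j,b^\top m)=\Phi(\widehat m_j-m_j,b^\top\widehat m)+\{\Phi(m_j,b^\top\widehat m)-\Phi(m_j,b^\top m)\}.
$$
Lemma 4(a) bounds the first term and Lemma 4(b) the second, which proves (A.7). □

**Proof of Theorem 3** We have $|\widehat\Sigma_+-\Sigma|_{\max}\le2|\widehat\Sigma-\Sigma|_{\max}$. By (A.7), for a suitable $c_\alpha\ge1$ and all large $n$, the event
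$$
2a_0|\widehat\Sigma_+-\Sigma|_{\max}+\sup_{|b|_1\le a_0}|\widehat\Psi(b)-\Psi(b)|_\infty\le\lambda/2
$$
has probability at least $1-\alpha$. Put $\delta_l=b_l-\beta_0$. The optimality condition for (2.5) gives
$$
\delta_{l+1}^\top\{\widehat\Sigma_+(\delta_{l+1}-\delta_l)+\widehat\Psi(b_l)\}\le\lambda(|\beta_0|_1-|b_{l+1}|_1)\le\lambda(2\sqrt{s_0}\,|\delta_{l+1}|_2-|\delta_{l+1}|_1).
$$
On the event above, Theorem 2 turns this into
$$
|\delta_{l+1}|_\Sigma^2+\tfrac\lambda2|\delta_{l+1}|_1\le|\delta_{l+1}|_\Sigma\{\rho|\delta_l|_\Sigma+2\lambda(s_0/\zeta_0)^{1/2}\}.
$$
Dropping the $\ell_1$-term and iterating,
$$
|\delta_l|_\Sigma\le\rho^lLa_0+2\lambda(s_0/\zeta_0)^{1/2}/(1-\rho).
$$
For $l\ge e^{2La_0}\log n$ we have $\rho^l\le1/n$, which gives the $\ell_2$-bound. Substituting this into the preceding inequality gives the $\ell_1$-bound. □

**Proof of Theorem 4** By C5, $D^{-\theta/\gamma}=o(n^{-1/2})$ and $D\eta_n=O(n^{-c})$.

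*Step 1: reduction to the estimating function at $\beta_0$.* By Lemma 4(c), $\widehat\Psi$ has a Jacobian $J_n$ at $\beta_0$. With probability tending to one,
$$
|\widehat\Psi(\beta_0+u)-\widehat\Psi(\beta_0)-J_nu|_\infty\le c|u|_1^2\log(2+1/|u|_1)\qquad\text{for all }|u|_1\le1.\tag{A.11}
$$
The same bound holds for $\Psi$ and $J$. Put $\delta=\widehat\beta-\beta_0$. Theorem 3 gives $|\delta|_1=O_P(s_0\lambda)=o_P(n^{-1/4})$. Using (A.7), and (A.11) at $u=n^{-1/4}e_j$, $\delta$ and $\delta+n^{-1/4}e_j$, we obtain
$$
|J_n-J|_{\max}+|\widehat J-J_n|_{\max}=O_P(n^{-1/4}\log n+n^{1/4}\eta_n)=o_P(\lambda').
$$

Thus $\varphi$ is feasible with probability tending to one, and then $|\widehat\varphi|_1\le|\varphi|_1$. The vector $u=\widehat\varphi-\varphi$ therefore satisfies $|u|_1^2\le4s_k|u|_2^2$ and $|J^\top u|_\infty\le2\lambda'$. Theorem 2 implies $u^\top Ju\ge(1-\rho)\zeta_0|u|_2^2$, so $|u|_1\le cs_k\lambda'$. By (A.7), (A.11) and C5,
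$$
\widetilde\beta_k-\beta_{0k}+\varphi^\top\widehat\Psi(\beta_0)=O_P(s_k\lambda'\eta_n+s_0\lambda\lambda'+s_0^2\lambda^2\log n)=o_P(n^{-1/2}).
$$

*Step 2: linearization.* The statistic $\varphi^\top\widehat\Psi(\beta_0)$ involves $W$ only through $\varphi^\top W$ and $\beta_0^\top W$. These have bounded conditional moments of some order above four. The proof of Lemma 5 applies to these two projections with $n^{-1/2}$ in place of $\eta_n$, and gives
$$
\varphi^\top\widehat\Psi(\beta_0)=O_P(n^{-1/2}).\tag{A.12}
$$
This bound depends only on $|\varphi|_1$ and the constants in the conditions.

Put $a_n=\varphi^\top\Pi m$ and $f_n=\beta_0^\top\Pi m$, and define the nonrandom linear functional
$$
\mathcal L_n(g)=\Phi(\varphi^\top g,f_n)+\dot\Phi(a_n,f_n;\beta_0^\top g).
$$
Lemma 4(a, b) gives $\varphi^\top\Sigma\beta_0+\Phi(a_n,f_n)=O(D^{-\theta/\gamma})$. By Lemma 4(a, c), expanding $\Phi(a_n+\varphi^\top d,f_n+\beta_0^\top d)$ about $(a_n,f_n)$ leaves a remainder $O_P(D\eta_n^2\log n)$. Hence
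$$
\varphi^\top\widehat\Psi(\beta_0)=\varphi^\top(\widehat\Sigma-\Sigma)\beta_0+\mathcal L_n(d)+o_P(n^{-1/2}).\tag{A.13}
$$
A scalar function with $g=\Pi g$ satisfies $\|g\|_*\le c\|g\|_\theta\log n$ and $[g]\le cD^2\|g\|_\theta$. So for vector functions with $g=\Pi g$,
$$
|\mathcal L_n(g)|\le c(\|\varphi^\top g\|_\theta+\|\beta_0^\top g\|_\theta)\log n.\tag{A.14}
$$

*Step 3: representation as an average.* On the time scale used in Lemma 5, define the mean zero process
$$
\iota(x)=\frac{Y(x)\{W-m(x)\}}{\pi(x)}-m'(x)\int_0^x\frac{dN(t)-Y(t)\,dt}{\pi(t)},\qquad x\le\bar x.
$$
Then $\mathbb P_n\iota=S/\pi-m'M^*$, where $M^*$ is the sample average of the integral. We claim that, for $v\in\{\varphi,\beta_0\}$ and some $c'>0$,
$$
\|v^\top(d-\Pi\mathbb P_n\iota)\|_\theta=O_P(n^{-1/2-c'}).\tag{A.15}
$$
It suffices to check the knots. Fix a small $\kappa>0$. For $x_i>\kappa\log n$, both terms are uniformly $O_P(n^{-1/2}e^{\gamma x_i})$ by the proof of Lemma 5. This is enough because $\gamma<\theta$.

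For the other knots, use (A.8), (A.10), Taylor's formula and Lenglart's inequality for $M-M^*$. Uniformly over these knots,
$$
v^\top d(x_i)=v^\top S(\widehat t_i)/\pi(x_i)-v^\top m'(x_i)M^*(\widehat t_i)+O_P(n^{-1+c\kappa}).
$$
It remains to replace $\widehat t_i$ by $x_i$. With probability tending to one, these differ by less than $n^{-1/3}$. Over an interval $I'$ of at most that length, the increments of $v^\top S$ and $M^*$ are, up to $O_P(n^{-5/6+c\kappa})$, combinations with bounded coefficients of
$$
(\mathbb P_n-P)\{wI(X\in I')\},\qquad w\in\{1,\ v^\top W,\ \Delta/\pi(X)\}.
$$
Partition $[0,\min(\bar x,1+\kappa\log n)]$ into $O(n^{1/3}\log n)$ intervals $I_0$ of length at most $n^{-1/3}$. By symmetrization and the inequalities of Doob and Khintchine, the supremum of the last display over $I'\subset I_0$ has fourth moment at most
$$
cn^{-4}E\Big\{\sum_iw_i^2I(X_i\in I_0)\Big\}^2\le cn^{-8/3+c\kappa}.
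$$
Summing over the partition shows that the increments are uniformly $O_P(n^{-7/12+c\kappa}\log n)$. For small $\kappa$, this proves (A.15).

Combining (A.13)–(A.15) gives $\varphi^\top\widehat\Psi(\beta_0)=\mathbb P_n\psi_n+o_P(n^{-1/2})$, where
$$
\psi_n=\varphi^\top\{(W-EW)(W-EW)^\top-\operatorname{Cov}(W)\}\beta_0+\mathcal L_n(\Pi\iota),\qquad E\psi_n=0.
$$
With $X'=\min(X,\bar x)$,
$$
\|v^\top\Pi\iota\|_\theta\le c(1+|v^\top W|)(1+X')e^{-\theta X'}/\pi(X').
$$
For $2<q\le4$, the $q$-th moment of the right side is at most $c\sum_{l\ge0}(1+l)^q\exp[\{(q-1)(1+\nu)-q\theta\}l]$. This is finite for $q$ close to $2$, since $2\theta>1+\nu$. With C2 and (A.14), we obtain $E|\psi_n|^q\le c\log^qn$ for some $q>2$.

*Step 4: the variance.* Put $\sigma_n^2=E\psi_n^2$, and suppose that $\sigma_n\to0$ along a subsequence. For fixed $h>0$, let $\beta_h=\beta_0+he_k/\sqrt n$. By (A.11) and $\varphi^\top Je_k=1$, we have $\sqrt n\,\varphi^\top\widehat\Psi(\beta_h)\to h$ in probability along the subsequence.

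Now change the true coefficient to $\beta_h$, keeping $\Lambda_0$ and the laws of $(Z,W)$ and $C$. The chi-squared divergence for one subject is $O(h^2/n)$. The new sample law is therefore contiguous to the original one, and the same convergence holds under it.

By Jensen's inequality, this change multiplies $\Lambda(t)$ by a factor between $e^{-Lh/\sqrt n}$ and $e^{Lh/\sqrt n}$. So for large $n$, the proof of (A.12) applies under the new law, with the same $\varphi$ and with constants independent of $h$. It shows that $\sqrt n\,\varphi^\top\widehat\Psi(\beta_h)$ is asymptotically tight, with a bound independent of $h$. For large $h$ this is a contradiction.

Hence $\liminf\sigma_n>0$. Lyapunov's theorem gives $\sqrt n\,\mathbb P_n\psi_n/\sigma_n\xrightarrow{\mathcal D}N(0,1)$, and (A.12) then forces $\sigma_n=O(1)$. Step 1 completes the proof. □

**Proof of Theorem 5** We use moment matching, a standard route to lower bounds (see Cai and Low 2011). For $|z|\le1$, set
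$$
P(W=\pm2\mid Z=z)=(z^2\pm2z+2)/8,\qquad P(W=0\mid Z=z)=(2-z^2)/4 .
$$
Then $E(U\mid Z)=0$ and $E(U^2\mid Z)=2$, and all three probabilities are quadratic in $z$.

We first show that there is an absolute constant $c_1$ such that, for all integers $r\ge1$, all $b\in[1,2]$ and all real $a_{jl}$,
$$
\sum_{j=0}^r\sum_{l=0}^2|a_{jl}|\le c_1^r\int_{-1}^1\Big|\sum_{j,l}a_{jl}z^le^{jbz}\Big|dz.\tag{A.16}
$$
Let $\mathcal S$ shift the argument of a function by $h=1/(3r)$, and fix $j$. The operator $\prod_{0\le i\le r,\,i\ne j}(\mathcal S-e^{ibh})^3$ annihilates all terms with index $i\ne j$. Its norm from $L^1[-1,1]$ to $L^1[-1,0]$ is at most $(1+e)^{3r}$.

On a function $e^{jbz}Q(z)$ with $Q$ quadratic, the factor $\mathcal S-e^{ibh}$ replaces $Q$ by $(e^{jbh}-e^{ibh})(1+\mathcal R_i)Q$, where
$$
\mathcal R_i=e^{jbh}(\mathcal S-1)/(e^{jbh}-e^{ibh}).
$$
On quadratics, $\mathcal R_i$ has bounded norm and $\mathcal R_i^3=0$, so $1+\mathcal R_i$ has a bounded inverse. Also
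$$
\prod_{i\ne j}|e^{jbh}-e^{ibh}|\ge j!\,(r-j)!\,h^r\ge(6e)^{-r},
$$
and $e^{jbz}\ge e^{-2r}$ on $[-1,0]$. These bounds control the coefficients with index $j$, and summing over $j$ proves (A.16).

By (A.16) and the Hahn–Banach theorem, there is a function $u$ with $|u|\le c_1^r\,re^{2r}(b-1)$ such that
$$
\int_{-1}^1z^le^{jbz}\{\tfrac12+u(z)\}\,dz=\int_{-1}^1\tfrac12z^le^{jz}\,dz,\qquad 0\le j\le r,\ \ 0\le l\le2.\tag{A.17}
$$
Take $b=1+c_2^{-r}$, with an absolute constant $c_2>1$ large enough that $|u|\le1/4$. The equations with $j=0$ show that $1/2+u$ is a density with variance $1/3$. In the first model, let $Z$ be uniform on $[-1,1]$ and $\beta_0=1$. In the second, let $Z$ have density $1/2+u$ and $\beta_0=b$. With $R=e^{\beta_0Z}$, (A.17) shows that $E\{I(W=w)R^j\}$ is the same in both models for every $w$ and every $j\le r$.

(i) Take $r=1$, and let $C$ be exponential with rate $8-R>0$ given $Z$. The density of $(X,\Delta,W)$ at $(t,1,w)$ is $e^{-8t}E\{I(W=w)R\}$, and at $(t,0,w)$ it is $e^{-8t}E\{I(W=w)(8-R)\}$. Both are the same in the two models.

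(ii) The observed law consists of the densities $E\{I(W=w)Re^{-tR}\}$ for $t\le\tau_n$ and the masses $E\{I(W=w)e^{-\tau_nR}\}$. Expand the exponentials to degree $r-1$. The polynomial parts agree in the two models. Since $R\le e^2$, the total variation distance for one observation is at most
$$
c(1+\tau_n)(e^2\tau_n)^r/r!\le c(1+\tau_n)(e^3\tau_n/r)^r .
$$
Choose $r=\lfloor a\log n/(2\log c_2)\rfloor$. Then $\tau_n/r\to0$, so this distance is $o(1/n)$ and the distance between the two sample laws tends to zero. The coefficients differ by at least $n^{-a/2}$, which exceeds $2n^{-a}$ for large $n$. For any estimator, the two probabilities of an error of at least $n^{-a}$ therefore sum to at least $1-o(1)$. □
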